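# The Entropy Gain of Irrational Filters under Sparse Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal filter with unit leading coefficient, started at rest, does not change the differential entropy of a block of its input, although Shannon's formula predicts a gain. Derpich, Müller and Østergaard showed that, for a stable rational filter, disturbing the first few output samples restores this gain. For an irrational filter, Shannon's gain is a term $\mathcal B$ due to the non-minimum phase zeros plus the mass of a singular measure $\mu$ on the unit circle. We ask how many of the first $n$ output samples must be disturbed to obtain the second term, and which ones. We allow every square-summable impulse response, every stationary input with finite variance and finite entropy rate, and independent disturbances of bounded power. For $0<\beta<1$, the best disturbance of dimension $n^\beta$ has limiting gain $\mathcal B+\mu\{d<2-1/\beta\}$, provided the local dimension $d$ of $\mu$ exists and differs from $2-1/\beta$ $\mu$-almost everywhere. Independent impulses that hit sample $j$ with probability $j^{\beta-1}$ give the same limit. Dimension $c\sqrt n$ suffices for Shannon's full gain if and only if $\mu$ is purely atomic and its masses $a_i$ satisfy $c\ge\frac{2\sqrt2}{\pi}\sum_i\sqrt{a_i}$. In contrast, a disturbance on $o(n)$ consecutive samples never yields more than $\mathcal B$ in the limit.

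## I. Introduction

Shannon [1] showed that a linear time-invariant filter adds the mean of its log-magnitude response to the differential entropy rate of its input. In discrete time, write $w$ for the unit delay and $G(w)=\sum_{j\ge0}g_jw^j$ for the filter. Shannon's entropy gain is then

$$\mathcal S=\frac1{2\pi}\int_{-\pi}^{\pi}\log|G(e^{i\omega})|\,d\omega .$$

A filter started at rest behaves differently. If $g_0=1$, the first $n$ outputs are the image of the first $n$ inputs under a matrix of determinant one, so no entropy is gained.

For Gaussian state-space models, Kim [2] observed that an arbitrarily small perturbation brings the gain back. Derpich, Müller and Østergaard [3], [4] explained this for stable rational filters and a wide class of inputs. If $G$ has $m$ non-minimum phase (NMP) zeros $\rho_i$, its convolution matrix has $m$ exponentially small singular values, a fact that goes back to Hashimoto and Arimoto [5]. A disturbance on the first $m$ output samples fills the corresponding directions and produces the gain $\mathcal B=\sum_i\log|\rho_i|$ [3, Theorem 3]. By Jensen's formula, $\mathcal B=\mathcal S$.

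This last identity can fail for irrational filters. In general,

$$\mathcal S=\mathcal B+\sigma, \tag{1}$$

where $\sigma$ is the total mass of a measure $\mu$ on the unit circle that is singular with respect to Lebesgue measure. For example, the bilinear transform of a pure continuous-time delay, normalized so that $g_0=1$, is

$$G(w)=\exp\frac{2aw}{1+w},\qquad a>0. \tag{2}$$

This filter has no zeros, and yet $\mathcal S=a$. The rule of one disturbed sample per NMP zero says nothing about it. We are thus led to a question that appears not to have been posed: **how many output samples must be disturbed to produce the gain $\sigma$, and where must they lie?**

We prove the following, under the assumptions of Section II.

- A disturbance of dimension $k$, with $k\to\infty$ and $k=o(n)$, can collect the part of $\mu$ where arcs of length $1/k$ carry much more mass than $n/k^2$. It cannot collect the part where they carry much less (Theorem 1).
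- At the scale $k\sim c\sqrt n$ there is an exact threshold for the full gain (Theorem 2).
- The disturbance need not be adapted to the filter. Impulses at independent random times do as well as the best disturbance of any smaller order of dimension (Theorem 3).
- For $k=n^\beta$, the gain as a function of $\beta$ traces the distribution of the local dimension of $\mu$, where that dimension exists (Theorem 4).
- The initial burst, which is optimal for rational filters, collects none of $\sigma$ if its length is $o(n)$ (Theorem 5).

Besides [2]–[5], the closest work concerns singular values. Ransford [6, Theorem 2.8] gives corona-type estimates which determine the order of the logarithm of the smallest singular value of our matrices. We need instead the product of a growing number of them. Counting small singular values by a trace is Landau's method [7]. Lemma 7 below is an analogue of Kulikov's theorem that the eigenvalues of a time-frequency localization operator are exponentially close to one before the plunge region [8]. Other borrowed ideas are credited where they are used.

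Section III reduces the problem to singular values. Sections IV–VI treat the three kinds of disturbance, and Section VII draws some consequences. Proofs not given in the text are in the Appendix.

### A. Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $C$ denotes absolute constants that may change from line to line. Distances on the unit circle are arc lengths.

For a power series $f$, $\mathbf T_n(f)$ is the $n\times n$ lower triangular Toeplitz matrix of its coefficients. These matrices commute, and $\mathbf T_n(fg)=\mathbf T_n(f)\mathbf T_n(g)$. For $J\subset[n]$, the matrix $\mathbf E_J$ consists of the columns of the identity indexed by $J$.

The singular values of a matrix are $s_1\ge s_2\ge\cdots$. We put $L_k(\mathbf A)=\sum_{i\le k}\log^+s_i(\mathbf A)$, and write $L(\mathbf A)$ for the sum over all $i$. Deleting rows or columns does not increase $L_k$. Horn's inequality for products of singular values and Jensen's inequality give

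$$L_k(\mathbf A\mathbf A')\le L_k(\mathbf A)+L_k(\mathbf A'),\qquad L_k(\mathbf A)\le\frac k2\log\Big(1+\frac{\|\mathbf A\|_F^2}{k}\Big). \tag{3}$$

In particular, $L_k(\mathbf A)=o(n)$ if $k=o(n)$ and $\|\mathbf A\|_F^2=O(n)$.

## II. Problem Definition and Assumptions

The first $n$ output samples are $\mathbf y=\mathbf T_n(G)\mathbf u+\mathbf z$, where $\mathbf u$ is the input and $\mathbf z$ is the disturbance.

**Assumption 1.** The impulse response is real, $g_0=1$, and $\sum_jg_j^2<\infty$.

**Assumption 2.** The input $u_1,u_2,\dots$ is real and strictly stationary, with finite variance and finite differential entropy rate. The disturbance is independent of the input.

We do not assume the "entropy-balanced" condition of [3].

The canonical factorization in the Hardy space $H^2$ [9] gives $G=F\Theta$ with $\Theta=BS_\mu$. Here $F$ is outer, $B$ is the Blaschke product whose zeros are the points $1/\rho_i$ (possibly infinitely many), and for a finite positive singular measure $\nu$,

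$$S_\nu(w)=\exp\Big(-\int\frac{e^{i\theta}+w}{e^{i\theta}-w}\,d\nu(\theta)\Big).$$

Evaluation at $w=0$ gives (1), together with $|B(0)|=e^{-\mathcal B}$ and $|\Theta(0)|=e^{-\mathcal S}$.

The entropy gain at horizon $n$ is

$$\mathcal G_n(\mathbf z)=\frac1n\big(h(\mathbf y)-h(\mathbf u)\big)=\frac1nI(\mathbf z;\mathbf y).$$

**Definition 1.** $\mathcal G_n^*(k)$ is the supremum of $\mathcal G_n(\mathbf z)$ over all disturbances that lie in a deterministic subspace of dimension at most $k$ and satisfy $\mathbb E\|\mathbf z\|^2\le n$.

Any fixed multiple of $n$ in this power constraint leads to the same results.

Throughout, $v_1,v_2,\dots$ are i.i.d. amplitudes with finite variance and finite differential entropy, independent of the input. For $J\subset[n]$ we write

$$\Delta(J)=n\,\mathcal G_n(\mathbf E_J\mathbf v_J)$$

for the total entropy gained by disturbing the samples in $J$.

## III. Geometric Interpretation

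### A. An Illustrative Example

This subsection is heuristic and is not used in the proofs.

The filter (2) is all-pass up to a constant. At distance $\omega$ from the Nyquist frequency, its group delay is about $2a/\omega^2$. Inputs delayed beyond the horizon are almost absent from $\mathbf y$, so the output distribution is very thin in about

$$\frac1{2\pi}\int\min\Big(n,\frac{2a}{\omega^2}\Big)d\omega=\frac2\pi\sqrt{2an}$$

directions. None of these directions is exponentially thin in $n$, but together they hide the entropy $an$.

Now let $\mu$ be spread over $\delta^{-d}$ arcs of length $\delta$, each of mass $\delta^d$. The delay near each arc is about $\delta^{d-2}$, which equals $n$ when $\delta=n^{-1/(2-d)}$. Each arc then accounts for $n\delta$ thin directions, for a total of $n^{1/(2-d)}$. This is the exponent that appears in Theorem 4.

### B. From Entropy to Singular Values

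Write $\mathbf\Theta_n=\mathbf T_n(\Theta)$. The first lemma shows that, for disturbances of sublinear dimension, neither the input distribution nor the outer factor matters.

**Lemma 1.** Let $k=k_n=o(n)$. The following bounds hold uniformly in $\mathbf A$ and $J$.

(a) If $\mathbf z$ has covariance $\mathbf A\mathbf A^T$ and $\mathbf A$ has at most $k$ columns, then $n\mathcal G_n(\mathbf z)\le L(\mathbf\Theta_n^{-1}\mathbf A)+o(n)$.

(b) If $|J|\le k$, then $\Delta(J)\ge L(\mathbf\Theta_n^{-1}\mathbf E_J)-o(n)$.

(c) For every $J\subset[n]$, $0\le\Delta(J)\le O(n)$.

For an inner function $\Phi$ with $\Phi(0)\ne0$, define

$$b(\Phi)=-\log|\Phi(0)|,\qquad\Gamma_n(k;\Phi)=L_k\big(\mathbf T_n(\Phi)^{-1}\big).$$

The matrix $\mathbf T_n(\Phi)$ is a contraction whose determinant has modulus $e^{-nb(\Phi)}$. With (3), this gives

$$\Gamma_n(k;\Phi)\le\Gamma_n(n;\Phi)=nb(\Phi),\qquad \Gamma_n(k;\Phi_1)\le\Gamma_n(k;\Phi_1\Phi_2)\le\Gamma_n(k;\Phi_1)+\Gamma_n(k;\Phi_2). \tag{4}$$

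**Lemma 2.** If $1\le k_n=o(n)$, then $n\mathcal G_n^*(k_n)=\Gamma_n(k_n;\Theta)+o(n)$. This value is attained, up to $o(n)$, by $\Delta(J)$ for a suitable set $J$ of $k_n$ samples.

The number of thin directions is controlled by

$$D_n(\Phi)=n-\|\mathbf T_n(\Phi)\|_F^2=\sum_{j\ge0}\min(j,n)|\phi_j|^2,$$

where $\phi_j$ are the Taylor coefficients of $\Phi$.

**Lemma 3.** We have $D_n(\Phi_1\Phi_2)\le D_n(\Phi_1)+D_n(\Phi_2)$, and $D_n\le q$ for a Blaschke product of degree $q$. If $D_n(\Phi)\le\theta k$ with $\theta<1$, then

$$\Gamma_n(k;\Phi)\ge nb(\Phi)-\frac k{2(1-\theta)}.$$

## IV. Entropy Gain due to Low-Dimensional Disturbances

### A. Which Part of the Singular Measure Is Collected

Given a sequence $k_n$, define the closed sets

$$\Omega_n(t)=\Big\{\omega:\ \mu\big([\omega-1/k_n,\ \omega+1/k_n]\big)\ge t\,n/k_n^2\Big\}.$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $k_n\to\infty$ with $k_n=o(n)$. There is an absolute constant $C$ such that

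$$\mathcal G_n^*(k_n)\le\mathcal B+\mu(\Omega_n(t))+C\sqrt t+o(1)\qquad\text{for }0<t\le1,$$

$$\mathcal G_n^*(k_n)\ge\mathcal B+\mu(\Omega_n(t))-o(1)\qquad\text{for }t\ge C(1+\sigma)^2 .$$

The theorem needs no regularity of $\mu$. It leaves undecided only those points at which the local mass is within constant factors of $n/k_n^2$. The next result shows that constants really matter there.

### B. The Square-Root Threshold

If $\mu$ is purely atomic with masses $a_i$ (including the case $\mu=0$), let

$$c_*=\frac{2\sqrt2}{\pi}\sum_i\sqrt{a_i}.$$

Otherwise let $c_*=\infty$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $k_n/\sqrt n\to c\in(0,\infty)$. If $c\ge c_*$, then $\mathcal G_n^*(k_n)\to\mathcal S$. If $c<c_*$, then $\limsup_n\mathcal G_n^*(k_n)<\mathcal S$.

## V. Entropy Gain due to Impulsive Noise

The set $J$ in Lemma 2 depends on the filter and on the horizon. We now consider one disturbance process that depends on neither:

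$$z_j=\chi_jv_j. \tag{5}$$

The $\chi_j\in\{0,1\}$ are independent of each other, of the amplitudes and of the input, and $\Pr(\chi_j=1)=p_j$.

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose that $p_j$ is nonincreasing, $p_j\to0$ and $np_n\to\infty$. Put $N_n=\sum_{j\le n}p_j$. For every sequence $1\le k_n=o(np_n)$, the noise (5) satisfies

$$\mathcal G_n^*(k_n)-o(1)\le\mathcal G_n(\mathbf z)\le\mathcal G_n^*(\lceil2N_n\rceil)+o(1).$$

A random set will typically miss most of the optimal one. The proof gets around this with two facts: the gain has diminishing returns in $J$, and the optimal set remains nearly optimal after a moderate time shift.

Let $\underline d(\omega)$ and $\overline d(\omega)$ be the lower and upper local dimensions of $\mu$, that is, the lower and upper limits of $\log\mu([\omega-r,\omega+r])/\log r$ as $r\to0$.

**Theorem 4.** Let Assumptions 1 and 2 hold, let $0<\beta<1$, and put $\alpha=2-1/\beta$. Let $\mathcal G_n$ denote either $\mathcal G_n^*(k_n)$ with $\log k_n/\log n\to\beta$, or the gain of the noise (5) with $p_j=j^{\beta-1}$. Then

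$$\mathcal B+\mu\{\overline d<\alpha\}\le\liminf_n\mathcal G_n\le\limsup_n\mathcal G_n\le\mathcal B+\mu\{\underline d\le\alpha\}.$$

In particular, if the local dimension $d$ exists $\mu$-almost everywhere and $\mu\{d=\alpha\}=0$, then

$$\lim_{n\to\infty}\mathcal G_n=\sum_i\log|\rho_i|+\mu\{d<2-1/\beta\}.$$

*Proof.* For fixed $t$, we have $\log(tn/k_n^2)/\log(1/k_n)\to\alpha$. Hence a point with $\overline d<\alpha$ lies in $\Omega_n(t)$ for all large $n$, and a point with $\underline d>\alpha$ lies outside it for all large $n$. Apply Fatou's lemma in Theorem 1, and let $t\to0$ in the upper bound. For the noise (5), use Theorem 3 with $k_n=\lceil n^\beta/\log n\rceil$, noting that $n^\beta\le N_n\le n^\beta/\beta$. ∎

## VI. Entropy Gain due to a Burst

For rational filters, nothing is lost by placing the whole disturbance at the start. For the singular part of the gain, everything is lost.

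**Theorem 5.** Let Assumptions 1 and 2 hold, and let $k_n=o(n)$. If $\mathbf z$ is supported on a deterministic block of $k_n$ consecutive samples and $\mathbb E\|\mathbf z\|^2\le n$, then

$$\limsup_n\mathcal G_n(\mathbf z)\le\mathcal B.$$

If also $k_n\to\infty$, then $\Delta([k_n])/n\to\mathcal B$.

## VII. Some Implications

### A. Delays and Cantor Measures

The bilinear transform of a delay $\tau$ with sampling period $T$ gives (2) with $a=2\tau/T$. By Theorem 2, disturbing $\frac4\pi\sqrt{n\tau/T}$ well-chosen samples produces the full gain $a$, and no smaller constant does. By Theorem 5, disturbing the first $n/\log n$ samples produces no gain.

Slow decay of the impulse response is not the cause. The filter $(1+w)^3G(w)$ has the same inner factor. It is continuously differentiable on the circle, so its impulse response is absolutely summable.

Next, let $\mu$ be an atom of mass $a$ plus a symmetrically placed middle-thirds Cantor measure. The latter has local dimension $\log2/\log3$. Put $\beta_0=\log3/\log(9/2)\approx0.730$. Theorem 4 gives the following limits for the noise (5) with $p_j=j^{\beta-1}$.

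| Range of $\beta$ | Limiting gain |
|---|---|
| $0<\beta<1/2$ | $\mathcal B$ |
| $1/2<\beta<\beta_0$ | $\mathcal B+a$ |
| $\beta_0<\beta<1$ | $\mathcal S$ |

### B. A Sublinear Dimension Always Suffices, but No Single One Does

For every filter, $D_n(\Theta)=o(n)$ by dominated convergence. Lemmas 2 and 3 then show that $k_n=\lceil2D_n(\Theta)\rceil+1$ samples produce the full gain $\mathcal S$.

Conversely, fix $k_n\to\infty$ with $k_n=o(n)$. Choose integers $m_1<m_2<\cdots$ such that $n/k_n\ge4^l$ whenever $k_n\ge2^{m_l}$. Take a random point of $[0,1]$ whose binary digits are fair coin tosses, except that they vanish in the positions $m_l$. Let $\mu$ be its law, symmetrized about $0$.

This measure is singular, and arcs of length $2/k_n$ have mass $O(k_n^{-1}\sqrt{n/k_n})=o(n/k_n^2)$. By Theorem 1, the filter $S_\mu/S_\mu(0)$ has $\mathcal S=1$ but $\mathcal G_n^*(k_n)\to0$.

### C. Linear Feedback Coding

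In the linear feedback schemes of [2], the channel output has the form $\mathbf T_n(G)\mathbf u+\mathbf z$. Here $\mathbf u$ is the channel noise, $G-1$ is the feedback filter, and $\mathbf z$ carries the message. The information rate is $\mathcal G_n(\mathbf z)$.

With rational filters, the message can be injected in the first few channel uses. If $G$ has a singular factor, Theorem 5 shows that injection in the first $o(n)$ uses forfeits the rate $\sigma$. Injection at $o(n)$ suitably scattered times recovers it.

## VIII. Conclusions

Shannon's entropy gain has two parts, which respond to disturbances in different ways. The part due to zeros is released by any growing initial burst of i.i.d. noise. The singular part cannot be released by a burst of sublinear length. Scattered disturbances do release it, and the number required is governed by the local concentration of the singular measure.

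We have not determined the value of the gain for $c<c_*$ in Theorem 2, nor the gain of impulsive noise at a critical exponent.

## Appendix

### A. Proofs of the Results in Sections III–VI

**Proof of Lemma 1.** Write $\mathbf G_n=\mathbf T_n(G)$ and $\mathbf x=\mathbf G_n^{-1}\mathbf z$. Since $\det\mathbf G_n=1$, we have $n\mathcal G_n(\mathbf z)=h(\mathbf u+\mathbf x)-h(\mathbf u)\ge0$. By (3) and Lemma 4 below, $L(\mathbf G_n^{-1}\mathbf A)$ and $L(\mathbf\Theta_n^{-1}\mathbf A)$ differ by $o(n)$, uniformly over matrices $\mathbf A$ with at most $k$ columns. It therefore suffices to prove (a) and (b) with $\mathbf G_n$ in place of $\mathbf\Theta_n$.

(a) Let $\boldsymbol\xi$ be independent standard white Gaussian noise, and let $\varepsilon>0$. Then

$$h(\mathbf u+\mathbf x)\le h(\mathbf u+\mathbf x+\varepsilon\boldsymbol\xi)=h(\mathbf u+\varepsilon\boldsymbol\xi)+I(\mathbf x;\mathbf u+\mathbf x+\varepsilon\boldsymbol\xi).$$

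By data processing, the last term is at most $I(\mathbf x;\mathbf x+\varepsilon\boldsymbol\xi)$. This in turn is at most $\frac12\sum_i\log(1+\varepsilon^{-2}s_i(\mathbf G_n^{-1}\mathbf A)^2)$. Thus

$$n\mathcal G_n(\mathbf z)\le\big[h(\mathbf u+\varepsilon\boldsymbol\xi)-h(\mathbf u)\big]+L(\mathbf G_n^{-1}\mathbf A)+\frac k2\log(1+\varepsilon^{-2}). \tag{6}$$

For each $m$, stationarity and subadditivity give

$$\limsup_n\frac1nh(\mathbf u+\varepsilon\boldsymbol\xi)\le\frac1mh(u_1^m+\varepsilon\xi_1^m).$$

As $\varepsilon\to0$, the upper limit of the right side is at most $h(u_1^m)/m$. This holds because second moments converge and relative entropy with respect to a Gaussian is weakly lower semicontinuous. Taking $m$ large and then $\varepsilon$ small makes the bracket in (6) eventually smaller than any given positive multiple of $n$. This proves (a).

(b) Let $r\le k$ be the number of singular values of $\mathbf G_n^{-1}\mathbf E_J$ that exceed one. We may assume $r\ge1$. Let $\mathbf D$ be the diagonal matrix of these values. The singular value decomposition gives matrices $\mathbf Q,\mathbf R$ with orthonormal rows such that $\mathbf Q\mathbf G_n^{-1}\mathbf E_J=\mathbf D\mathbf R$. By data processing,

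$$\Delta(J)\ge h(\mathbf Q\mathbf u+\mathbf D\mathbf R\mathbf v_J)-h(\mathbf Q\mathbf u)\ge\log\det\mathbf D+h(\mathbf R\mathbf v_J)-h(\mathbf Q\mathbf u).$$

Complete $\mathbf R$ to an orthogonal matrix by rows $\mathbf R^\perp$. The Gaussian bound on entropy gives

$$h(\mathbf R\mathbf v_J)\ge h(\mathbf v_J)-h(\mathbf R^\perp\mathbf v_J)\ge-O(k),\qquad h(\mathbf Q\mathbf u)\le\frac k2\log\Big(1+\frac{2\pi e\,n\operatorname{Var}u_1}k\Big)=o(n).$$

Since $\log\det\mathbf D=L(\mathbf G_n^{-1}\mathbf E_J)$, this proves (b).

(c) Use (6) with $\varepsilon=1$ and $k=n$. The bracket is $O(n)$. Since $\det\mathbf G_n=1$, we have $L(\mathbf G_n^{-1})=L(\mathbf G_n)$, which is $O(n)$ by (3). ∎

**Proof of Lemma 2.** An admissible disturbance has covariance $\mathbf A\mathbf A^T$, where $\mathbf A$ has $k=k_n$ columns and $\|\mathbf A\|_F^2\le n$. By (3), $L(\mathbf\Theta_n^{-1}\mathbf A)\le\Gamma_n(k;\Theta)+o(n)$. Lemma 1(a) gives the upper bound.

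For the lower bound, let $m\ge k$. Write $\mathbf Q\mathbf\Theta_m^{-1}=\mathbf D\mathbf R$, where $\mathbf D$ holds the $k$ largest singular values and $\mathbf Q,\mathbf R$ have orthonormal rows. By the Cauchy–Binet formula, $\sum_{|X|=k}|\det\mathbf R\mathbf E_X|^2=1$. Hence some $X\subset[m]$ with $|X|=k$ satisfies

$$L(\mathbf\Theta_m^{-1}\mathbf E_X)\ge\log|\det\mathbf D\mathbf R\mathbf E_X|\ge\Gamma_m(k;\Theta)-\frac12\log\binom mk. \tag{7}$$

Take $m=n$ and apply Lemma 1(b). The logarithm of the binomial coefficient is $o(n)$, and the disturbance has energy $O(k)=o(n)$. ∎

**Proof of Lemma 3.** With $\mathbf T_i=\mathbf T_n(\Phi_i)$,

$$\mathbf I-\mathbf T_1\mathbf T_2\mathbf T_2^*\mathbf T_1^*=(\mathbf I-\mathbf T_1\mathbf T_1^*)+\mathbf T_1(\mathbf I-\mathbf T_2\mathbf T_2^*)\mathbf T_1^* .$$

Taking traces gives subadditivity, because $\mathbf T_1$ is a contraction. A single Blaschke factor has $D_n\le\sum_jj|\phi_j|^2=1$.

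Now let $s_i\ge1$ be the singular values of $\mathbf T_n(\Phi)^{-1}$, so that $\sum_i(1-s_i^{-2})=D_n(\Phi)\le\theta k$. For $i>k$, monotonicity forces $1-s_i^{-2}\le\theta$. Therefore

$$\log s_i\le\frac{s_i^2-1}2\le\frac{1-s_i^{-2}}{2(1-\theta)}.$$

Sum over $i>k$ and use $\sum_i\log s_i=nb(\Phi)$. ∎

**Proof of Theorem 1.** Write $k=k_n$. Let $\nu$ and $\nu'$ be the restrictions of $\mu$ to $\Omega_n(t)$ and to its complement. By Lemma 2, it suffices to estimate $\Gamma_n(k;\Theta)$.

*Upper bound.* An arc of length $1/k$ either contains a point outside $\Omega_n(t)$ or has $\nu'$-mass zero. In both cases its $\nu'$-mass is at most $tn/k^2$. By (4) and Lemma 5,

$$\Gamma_n(k;\Theta)\le n\mathcal B+n\mu(\Omega_n(t))+C\sqrt t\,n .$$

*Lower bound.* Choose a maximal subset of $\Omega_n(t)$ with mutual distances greater than $2/k$, and let $N$ be its size. The closed arcs of radius $1/k$ about its points are disjoint, so $N\le\sigma k^2/(tn)$.

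The arcs of radius $2/k$ about these points cover $\Omega_n(t)$. Thus $\nu$ is a sum of $N$ measures, of masses $m_i$, each carried by an arc of length $4/k$. Lemmas 3 and 6(a) and the Cauchy–Schwarz inequality give

$$D_n(S_\nu)\le C\sum_{i\le N}\Big(\frac nk+\sqrt{nm_i}\Big)\le C\Big(\frac{Nn}k+\sqrt{nN\sigma}\Big)\le C\sigma k\Big(\frac1t+\frac1{\sqrt t}\Big).$$

This is at most $k/4$ once $t$ exceeds a suitable absolute multiple of $(1+\sigma)^2$.

Fix a finite subproduct $B_0$ of $B$. For large $n$ we have $D_n(B_0S_\nu)\le k/2$. By (4) and Lemma 3,

$$\Gamma_n(k;\Theta)\ge n\,b(B_0)+n\mu(\Omega_n(t))-k .$$

Finally, $b(B_0)$ can be taken arbitrarily close to $\mathcal B$. ∎

**Proof of Theorem 2.** By Lemma 2 and (4), we always have $\mathcal G_n^*(k_n)\le\mathcal S+o(1)$.

*The case $c\ge c_*$.* Fix $\varepsilon\in(0,1)$. Let $\Phi$ be a finite subproduct of $B$ times the singular factors of finitely many atoms of $\mu$, with each mass multiplied by $1-\varepsilon$. Lemmas 3 and 6(b) give

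$$D_n(\Phi)\le\big(\sqrt{1-\varepsilon}\,c_*+o(1)\big)\sqrt n .$$

Thus $D_n(\Phi)\le\theta k_n$ for some $\theta<1$ and all large $n$. Since $\Phi$ divides $\Theta$, Lemma 3 and (4) give $\Gamma_n(k_n;\Theta)\ge nb(\Phi)-o(n)$. The value $b(\Phi)$ can be taken arbitrarily close to $\mathcal S$.

*The case in which $\mu$ has a nonzero continuous part $\nu$.* The largest $\nu$-mass of an arc of length $1/k_n$ tends to zero, while $n/k_n^2\to c^{-2}$. Lemma 5 therefore applies for every fixed $t\in(0,1]$ and all large $n$, so $\Gamma_n(k_n;S_\nu)=o(n)$. By (4), the limiting gain is at most $\mathcal S$ minus the mass of $\nu$.

*The case in which $\mu$ is purely atomic and $c<c_*$.* Choose finitely many atoms and $\varepsilon\in(0,1/2)$ such that

$$c<c':=(1-2\varepsilon)\frac{2\sqrt2}\pi\sum_{i\le q}\sqrt{a_i}.$$

By Lemma 7, at least $c'\sqrt n$ singular values of $\mathbf\Theta_n^{-1}$ exceed $e^{\kappa\sqrt n}$. All singular values are at least one, so

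$$n\mathcal S-\Gamma_n(k_n;\Theta)=\sum_{i>k_n}\log s_i(\mathbf\Theta_n^{-1})\ge\big(c'-c-o(1)\big)\kappa n. \qquad ∎$$

**Proof of Theorem 3.** Let $J=\{j\le n:\chi_j=1\}$. Conditioning on $J$ changes $h(\mathbf y)$ by at most the Shannon entropy of $J$, which is $o(n)$ because $p_j\to0$. Hence

$$n\mathcal G_n(\mathbf z)=\mathbb E\Delta(J)+o(n).$$

Chebyshev's inequality gives $\Pr(|J|>2N_n)\le1/N_n\to0$. The upper bound follows from this, Definition 1 and Lemma 1(c). We prove the lower bound in three steps.

*Step 1: diminishing returns.* Let $\mathbf y_X$ be the output when the deterministic set $X$ is disturbed, and let $\mathbf e_j$ be the $j$-th unit vector. For $j\notin X$,

$$\Delta(X\cup\{j\})-\Delta(X)=I(v_j;\mathbf y_X+v_j\mathbf e_j).$$

This is nonnegative, and by data processing it does not increase when $X$ grows. This is the submodularity of the entropy of independent sums [10].

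Put $\partial_j=\Delta(J\cup\{j\})-\Delta(J\setminus\{j\})$. Adding elements one at a time gives, for every $Y\subset[n]$,

$$\Delta(Y)\le\Delta(J)+\sum_{j\in Y}\partial_j,\qquad\sum_{j\in J}\partial_j\le\Delta(J). \tag{8}$$

The second inequality is the usual self-bounding property of submodular functions. Since $\partial_j$ is independent of $\chi_j$ and $p_j\ge p_n$, it implies

$$p_n\sum_{j\le n}\mathbb E\partial_j\le\mathbb E\Delta(J). \tag{9}$$

*Step 2: a good set with many good shifts.* Fix $\varepsilon\in(0,1)$, and put $m=\lceil(1-\varepsilon)n\rceil$ and $k=k_n$. Let $X\subset[m]$ satisfy (7). For $0\le l\le n-m$, the Toeplitz structure makes $\mathbf\Theta_m^{-1}\mathbf E_X$ a submatrix of $\mathbf\Theta_n^{-1}\mathbf E_{X+l}$.

Also, $\mathbf\Theta_m^{-1}$ is a submatrix of $\mathbf\Theta_n^{-1}$, and all singular values of both matrices are at least one. Comparing the sums of their logarithms over $i>k$ gives

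$$m\mathcal S-\Gamma_m(k;\Theta)\le n\mathcal S-\Gamma_n(k;\Theta).$$

By (7) and Lemma 1(b), uniformly in $l$,

$$\Delta(X+l)\ge\Gamma_n(k;\Theta)-\varepsilon n\mathcal S-o(n).$$

*Step 3: averaging.* Apply the first inequality of (8) with $Y=X+l$, and average over $l$ and $J$. Each index $j$ belongs to at most $k$ of the shifts, and there are more than $\varepsilon n$ shifts. By (9),

$$\Gamma_n(k;\Theta)-\varepsilon n\mathcal S-o(n)\le\Big(1+\frac{k}{\varepsilon np_n}\Big)\mathbb E\Delta(J).$$

The factor on the right tends to one, and $\mathbb E\Delta(J)=O(n)$. Apply Lemma 2 and let $\varepsilon\to0$. ∎

**Proof of Theorem 5.** Let $J$ be the block and $k=k_n$. The covariance of $\mathbf z$ has a factor $\mathbf E_J\mathbf A'$, where $\mathbf A'$ is $k\times k$ and $\|\mathbf A'\|_F^2\le n$. Lemma 1(a), (3) and (4) give

$$n\mathcal G_n(\mathbf z)\le n\mathcal B+L\big(\mathbf T_n(S_\mu)^{-1}\mathbf E_J\big)+o(n).$$

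Apart from zero rows, $\mathbf T_n(S_\mu)^{-1}\mathbf E_J$ is a submatrix of $\mathbf T_n(S_\mu)^{-1}\mathbf E_{[k]}$. The middle term is therefore $o(n)$ by Lemma 8.

Now suppose that $k\to\infty$. Fix a finite subproduct $B_0$ of $B$, with coefficients $\phi_j$, and put $\mathbf T=\mathbf T_n(B_0)$. Since $\mathbf T^{-1}=\mathbf T_n(\Theta/B_0)\mathbf\Theta_n^{-1}$ and the first factor is a contraction,

$$L(\mathbf\Theta_n^{-1}\mathbf E_{[k]})\ge L(\mathbf T^{-1}\mathbf E_{[k]})\ge\frac12\log\det\big(\mathbf E_{[k]}^T(\mathbf T\mathbf T^*)^{-1}\mathbf E_{[k]}\big).$$

By Jacobi's identity for complementary minors, the right side equals $nb(B_0)+\frac12\log\det(\mathbf I-\mathbf K)$. Here $\mathbf K\ge0$ is the principal submatrix of $\mathbf I-\mathbf T\mathbf T^*$ on the indices greater than $k$.

We have $\operatorname{tr}\mathbf K\le\sum_{j>k}j|\phi_j|^2\to0$, so $\det(\mathbf I-\mathbf K)\to1$. Lemma 1(b) gives $\liminf\Delta([k])/n\ge b(B_0)$. Let $b(B_0)$ tend to $\mathcal B$. ∎

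### B. Technical Lemmas

We will use the standard bound on the Poisson kernel: for $0<\delta\le1$,

$$-\log|S_\nu(e^{-\delta+i\omega})|\le C\int\frac{\delta}{\delta^2+|\theta-\omega|^2}\,d\nu(\theta). \tag{10}$$

**Lemma 4.** If $k=o(n)$, then $L_k(\mathbf T_n(F))$ and $L_k(\mathbf T_n(F)^{-1})$ are $o(n)$.

*Proof.* The first claim follows from (3), since $\|\mathbf T_n(F)\|_F^2\le n\|F\|_2^2$.

For the second, fix $\varepsilon>0$. Because $F$ is outer, Beurling's theorem [9] provides a polynomial $f$ with $\|fF-1\|_2\le\varepsilon$ and, after rescaling, $f(0)F(0)=1$. Then $\mathbf T_n(fF)=\mathbf I+\mathbf H$ has determinant one, and $\|\mathbf H\|_F\le\varepsilon\sqrt n$. Hence

$$L\big((\mathbf I+\mathbf H)^{-1}\big)=L(\mathbf I+\mathbf H)\le\sum_is_i(\mathbf H)\le\varepsilon n .$$

By (3), $L_k(\mathbf T_n(F)^{-1})\le k\log^+\|f\|_\infty+\varepsilon n$. ∎

**Lemma 5.** Let $0<t\le1$. If every arc of length $1/k$ has $\nu$-mass at most $tn/k^2$, then $\Gamma_n(k;S_\nu)\le C\sqrt t\,n$.

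*Proof.* Put $\delta=\sqrt t/k$. On the circle $|w|=e^{-\delta}$, (10) gives

$$-\log|S_\nu|\le C\frac{tn}{k^2}\sum_{j\ge0}\frac\delta{\delta^2+(j/k)^2}\le C\frac{tn}{k^2\delta}=C\frac{\sqrt t\,n}k .$$

Conjugation by $\operatorname{diag}(e^{-j\delta})$ turns $\mathbf T_n(1/S_\nu)$ into the Toeplitz matrix of $1/S_\nu(e^{-\delta}w)$. It follows that

$$\log\|\mathbf T_n(S_\nu)^{-1}\|\le n\delta+C\sqrt t\,n/k .$$

Multiply by $k$. ∎

**Lemma 6.**

(a) If $\nu$ has mass $m$ and is carried by an arc of length $\ell$, then $D_n(S_\nu)\le C(n\ell+\sqrt{nm})$.

(b) If $\nu$ is a single atom of mass $a$, then $D_n(S_\nu)\sim\frac2\pi\sqrt{2an}$.

*Proof.* (a) Since $\min(j,n)\le2n(1-e^{-2j/n})$, Parseval's identity gives

$$D_n(S_\nu)\le\frac n\pi\int_{-\pi}^{\pi}\big(1-|S_\nu(e^{-1/n+i\omega})|^2\big)d\omega .$$

By (10), at distance $x$ from the arc the integrand is at most $\min(1,Cm/(nx^2))$. The integral is therefore at most $\ell+C\sqrt{m/n}$.

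(b) We may place the atom at $\omega=0$. Put $t_j=\sum_{i>j}|\phi_i|^2$, so that $D_n=\sum_{0\le j<n}t_j$. For $0<x<1$,

$$(1-x)\sum_{j\ge0}t_jx^j=\frac1{2\pi}\int_{-\pi}^\pi\Big(1-\exp\frac{-2a(1-x)}{|1-\sqrt x\,e^{i\omega}|^2}\Big)d\omega .$$

Substitute $\omega=y\sqrt{1-x}$. Dominated convergence and the identity $\int_{\mathbb R}(1-e^{-2a/y^2})\,dy=2\sqrt{2\pi a}$ give

$$\sum_jt_jx^j\sim\sqrt{2a/\pi}\,(1-x)^{-1/2}\qquad(x\to1).$$

Karamata's Tauberian theorem [11, Ch. XIII.5] says that, for $t_j\ge0$, the relation $\sum_jt_jx^j\sim A(1-x)^{-1/2}$ implies $\sum_{j<n}t_j\sim2A\sqrt{n/\pi}$. ∎

**Lemma 7.** Suppose that $\mu$ has distinct atoms of masses $a_1,\dots,a_q$, and let $0<\varepsilon<1/2$. There is $\kappa>0$ such that, for all large $n$, at least $(1-2\varepsilon)\frac2\pi\sum_i\sqrt{2a_in}$ singular values of $\mathbf\Theta_n^{-1}$ exceed $e^{\kappa\sqrt n}$.

*Proof.* The constants in this proof may depend on the atoms and on $\varepsilon$.

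*Step 1: one atom.* Rotate an atom of mass $a$ to $w=1$, and let $S$ be its singular factor. Put

$$\Lambda=\sqrt{2an},\qquad x=\sqrt{\frac{2n}a}\,\frac{1-w}{1+w},\qquad\zeta=x-\frac1x .$$

The map $w\mapsto x$ takes the disk conformally onto the right half-plane. The map $x\mapsto\zeta$ takes that half-plane conformally onto the plane minus the rays $\{iy:|y|\ge2\}$.

We have $S(w)=e^{-\Lambda/x}$ and $-n\log w=2n\operatorname{artanh}(x\sqrt{a/2n})$. Hence, uniformly for $x$ in a compact subset of the half-plane,

$$S(w)/w^n=e^{\Lambda\zeta}\big(1+O(n^{-1/2})\big).$$

Let $N=\lfloor(1-\varepsilon)\Lambda/\pi\rfloor$. Let $\gamma$ be the curve in the disk that corresponds to the boundary of the rectangle

$$|\operatorname{Re}\zeta|\le1,\qquad|\operatorname{Im}\zeta|\le(2N+1)\pi/\Lambda .$$

For large $n$, the last bound is at most $2-\varepsilon$. So $\gamma$ and its interior correspond to a subset of a fixed compact set in the $x$-plane. In the disk, their pseudohyperbolic diameter is therefore bounded away from one. On them, $1-|w|$ and $|1-w|$ are of order $n^{-1/2}$, and $\gamma$ has length $O(n^{-1/2})$.

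On $\gamma$, the number $e^{\Lambda\zeta}$ is either negative or of modulus $e^{\pm\Lambda}$. For large $n$ this gives

$$|S-w^n|\ge\tfrac12\max(|S|,|w|^n)\quad\text{on }\gamma .$$

Rouché's theorem also shows that $S-w^n$ has as many zeros inside $\gamma$ as $e^{\Lambda\zeta}-1$, namely $2N+1$.

Form a Blaschke product $\Pi'$ from $\lceil\varepsilon N\rceil$ of these zeros, and a Blaschke product $\Pi$ from the rest. For large $n$, $\deg\Pi\ge(1-2\varepsilon)2\Lambda/\pi$.

Since $|S-w^n|\le2$, dividing out these zeros gives $|S-w^n|\le2|\Pi\Pi'|$ in the disk. The bound on the pseudohyperbolic diameter gives $|\Pi'|\le e^{-\kappa_1\sqrt n}$ on $\gamma$, for some $\kappa_1>0$. As $|\Theta|\le|S|$, we obtain

$$\max(|\Theta|,|w|^n)\le4e^{-\kappa_1\sqrt n}\,|\Pi|\quad\text{on }\gamma. \tag{11}$$

*Step 2: all the atoms.* Carry out Step 1 at each atom, obtaining curves $\gamma_i$ and products $\Pi_i$. Put $\Psi=\prod_i\Pi_i$. A Blaschke factor with zero $\lambda$ has squared modulus

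$$1-\frac{(1-|\lambda|^2)(1-|w|^2)}{|1-\bar\lambda w|^2}.$$

For $j\ne i$, each of the $O(\sqrt n)$ factors of $\Pi_j$ thus has modulus $1-O(1/n)$ on $\gamma_i$. So (11) holds on every $\gamma_i$ with $\Psi$ in place of $\Pi$, with 8 in place of 4, and with a common $\kappa_1$.

Let $f$ be a unit vector in $H^2\ominus\Psi H^2$, a space of dimension $\deg\Psi$. The boundary function $\tilde f=\Psi\bar w\bar f$ is again a unit vector in $H^2$. For a unit vector $g\in H^2$ and $\varphi\in\{\Theta,w^n\}$, deforming the contour gives

$$\langle\varphi g,f\rangle=\frac1{2\pi i}\sum_i\oint_{\gamma_i}\frac{\varphi\,g\,\tilde f}{\Psi}\,dw .$$

On $\gamma_i$ we have $|g\tilde f|\le(1-|w|^2)^{-1}=O(\sqrt n)$. Hence $|\langle\varphi g,f\rangle|\le\eta$, where $\eta=O(e^{-\kappa_1\sqrt n})$.

Let $P_n$ be truncation to degree less than $n$, and let $M_\Theta$ be multiplication by $\Theta$ on $H^2$. The two choices of $\varphi$ show that

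$$\|f-P_nf\|\le\eta,\qquad\|M_\Theta^*f\|\le\eta .$$

On polynomials of degree less than $n$, the operator $M_\Theta^*$ acts as $\mathbf\Theta_n^*$. Therefore $\|\mathbf\Theta_n^*P_nf\|\le2\eta$, while $\|P_nf\|\ge1-\eta$. By the min-max principle, $\mathbf\Theta_n$ has at least $\deg\Psi$ singular values that are at most $2\eta/(1-\eta)$. Take $\kappa=\kappa_1/2$. ∎

**Lemma 8.** Let $1\le k=o(n)$, and put $M=\log(n/k)$. For all large $n$,

$$L\big(\mathbf T_n(S_\mu)^{-1}\mathbf E_{[k]}\big)\le C\Big(\frac{\sigma n}M+kM\Big)=o(n).$$

*Proof.* Consider the bilinear form

$$(f,g)\longmapsto\frac1{2\pi i}\oint_\gamma\frac{f(w)g(w)}{w^nS_\mu(w)}\,dw,\qquad\deg f<k,\quad\deg g<n, \tag{12}$$

where $\gamma$ is any curve in the disk that winds once around the origin. Its value is the coefficient of $w^{n-1}$ in $gf/S_\mu$. Its matrix is therefore $\mathbf T_n(S_\mu)^{-1}\mathbf E_{[k]}$ with the rows reversed.

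We will cut a suitable $\gamma$ into pieces and use Rotfel'd's inequality [12]. This states that the functional $\widetilde L(\mathbf A)=\sum_i\log(1+s_i(\mathbf A))$ satisfies $\widetilde L(\mathbf A+\mathbf A')\le\widetilde L(\mathbf A)+\widetilde L(\mathbf A')$. Clearly $L\le\widetilde L$.

*Step 1: the contour.* For an arc $I$, put

$$W(I)=\int\frac{|I|}{|I|^2+\operatorname{dist}(\theta,I)^2}\,d\mu(\theta).$$

Start from eight equal arcs, and bisect an arc $I$ whenever both $W(I)\le n|I|$ and $n|I|>M$. For large $n$, we have $M\ge1$ and all eight initial arcs are bisected. The process ends with a finite partition of the circle.

Write $w=e^{-\delta+i\omega}$. Let $\gamma$ run at height $\delta=|I|$ over each terminal arc $I$, with radial segments joining neighboring arcs. Assign each radial segment to the longer of its two arcs, and let $\gamma_I$ be the part of $\gamma$ belonging to $I$.

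For every point of $\gamma$ there is a bisected arc $I'$ whose closure contains $\omega$ and which satisfies $|I'|/2\le\delta\le|I'|$. On a circular piece, take the parent of the terminal arc. On a radial piece, take a suitable ancestor of the shorter neighbor. By (10),

$$-\log|S_\mu(w)|\le CW(I')\le Cn|I'|\le2Cn\delta .$$

Consequently,

$$|w^nS_\mu(w)|^{-1}\le e^{Cn|I|}\quad\text{on }\gamma_I. \tag{13}$$

*Step 2: the shortest arcs.* The terminal arcs with $n|I|\le M$ all have the same length, which is the smallest possible. Their pieces $\gamma_I$ therefore lie on a single circle. By (13) and the Cauchy–Schwarz inequality, their joint contribution to (12) has norm at most $e^{CM}$. Its rank is at most $k$, so it contributes at most $CkM$ to $\widetilde L$.

*Step 3: the other arcs.* Every other terminal arc satisfies $y:=n|I|>M$ and $W(I)>n|I|$. The piece $\gamma_I$ has length at most $3|I|$, and it lies within distance $2|I|$ of the midpoint $w_I$ of the arc.

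Let $f$ and $g$ have unit norm. On $\gamma_I$ we have $|g|\le\sqrt n$. On the disk of radius $2|I|n/k$ about $w_I$ we have

$$|f|\le\sqrt k\,(1+2|I|n/k)^k\le\sqrt k\,e^{2y}.$$

By Cauchy's estimates, the Taylor series of $f$ at $w_I$, with its first $i$ terms removed, is at most $2\sqrt k\,e^{2y}e^{-iM}$ on $\gamma_I$. The removed terms define a form of rank at most $i$.

Let $\mathbf A_I$ be the matrix of the contribution of $\gamma_I$ to (12). Using (13) and $\sqrt{kn}\,|I|\le y$, we get

$$s_{i+1}(\mathbf A_I)\le e^{Cy-iM}\qquad(i\ge0).$$

Since $y>M\ge1$,

$$\widetilde L(\mathbf A_I)\le(1+Cy/M)(1+Cy)+2\le Cy^2/M .$$

By Lemma 9, the sum of $y^2=n^2|I|^2$ over these arcs is at most $C\sigma n$. Adding the contributions of Steps 2 and 3 proves the lemma. ∎

The last lemma is a discrete form of Sjögren's weak-type estimate for Poisson integrals [13]. We include a proof.

**Lemma 9.** Any finite family of disjoint dyadic arcs with $W(I)>n|I|$ satisfies $\sum_I|I|^2\le C\sigma/n$.

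*Proof.* Go through the arcs in order of decreasing length. Keep $I'$ unless some longer arc $I$ that has already been kept satisfies

$$\operatorname{dist}(I,I')\le|I|\,(|I|/|I'|)^{1/2}.$$

The arcs of length $2^{-j}|I|$ discarded on account of $I$ have total length at most $5\cdot2^{j/2}|I|$. Their squared lengths thus sum to at most $5\cdot2^{-j/2}|I|^2$. Summing over $j$, we see that it suffices to treat the kept arcs. For these,

$$n\sum_I|I|^2\le\sum_I|I|\,W(I)=\int\sum_I\frac1{1+(\operatorname{dist}(\theta,I)/|I|)^2}\,d\mu(\theta).$$

Fix $\theta$. For each dyadic generation $j$ that contains a kept arc, let $x_j$ be the minimum of $\operatorname{dist}(\theta,I)/|I|$ over its kept arcs. That generation contributes at most $C/(1+x_j)$ to the integrand.

For two different generations, the selection rule and the triangle inequality give

$$2\max(x_j,x_{j'})\ge2^{|j-j'|/2}.$$

If $j_0$ minimizes $x_j$, then $x_j\ge2^{|j-j_0|/2-1}$ for all $j\ne j_0$. The integrand is therefore bounded by an absolute constant. ∎
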